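# Modes of a Linearly Weighted Poisson Likelihood and the Marchenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

## Summary

The translated Poisson distribution with weight $1+(x-k)/(\lambda+1)$ has been used for insect development times, with the translation $k$ chosen first and the integer $\lambda$ then fitted by maximum likelihood. This paper asks how many modes the profile likelihood of $\lambda$ can have once $k$ is fixed. The normalized profile log-likelihood is shown to be exactly the difference between the logarithmic potentials of the sample and of a Marchenko–Pastur law. Two sharp orders follow. Among samples whose mean exceeds $k$ by a given rational number $m$, the largest number of modes is of order $m^{1/4}$ as $m\to\infty$. Among samples of size $n$ it is of order $\log n$, the upper bound coming from a 2-adic obstruction. When the model is correct, with $k$ known and $\lambda$ finite, there is almost surely a single mode for all large $n$. For published whitefly data with $k=20$, the maximum likelihood estimate is $\lambda=0$ rather than the reported $\lambda=30$.

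*Key words:* count data; Hilbert–Kamke problem; Marchenko–Pastur law; positive quadrature; profile likelihood; weighted Poisson distribution.

## 1. Introduction

The number of days that a spiraling whitefly takes to pass from egg to adult is a strongly underdispersed count. Senga Kiessé & Mizère (2013), continuing the work of Mizère (2007), describe it by the weighted Poisson distribution $WPD_3(\mu,k,\lambda)$. If $X$ has this distribution and $a=\lambda+1$, then $Y=X-k$ has probability mass function

$$f(y;\mu,a)=\frac{y+a}{\mu+a}\,p(y;\mu),\qquad y\in\mathbb N=\{0,1,\ldots\},\tag{1}$$

where $p(y;\mu)=e^{-\mu}\mu^y/y!$. The translated Poisson model is the limit $a\to\infty$. Those authors estimate $k$ by moments, and then estimate $\mu$ and the integer $\lambda$ by maximum likelihood. The value $\lambda=30$ appears in their fits of three related models to three different datasets. This coincidence raises a question. Does the likelihood of $\lambda$ have a single peak and, if not, how many can it have?

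Model (1) is a Poisson variable with mean $\mu$ plus an independent Bernoulli variable with mean $\mu/(\mu+a)$. It belongs to the family with weights $(y+a)^r$ of del Castillo & Pérez-Casany (1998), and its underdispersion is an instance of the results of Kokonendji *et al.* (2008). For fixed $a$ it is an exponential family. When $a$ is free, we know of no earlier bound on the number of modes. Counting the degree of the likelihood equation gives a bound linear in the number of distinct observations.

Other models suggest two possible answers. For the negative binomial distribution, the likelihood equation has at most one root, and it has one exactly when the sample is overdispersed (Levin & Reeds 1977). For a mixture of two normal laws, a sample of size $n$ can produce $n/2$ stationary points (Améndola *et al.* 2015). Model (1) follows neither pattern. For fixed $k$, its worst-case number of modes grows like the fourth root of the mean of the $X_i-k$, and like the logarithm of the sample size.

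The key fact is that a sample with many stationary points is a quadrature rule of high degree, with integer nodes, for the law of Marchenko & Pastur (1967). Two older ideas then become relevant. Wilson (1970) showed that a positive rule of degree $d$ on equidistant nodes needs of the order of $d^2$ nodes, and this is the source of the exponent $1/4$. Arkhipov (1984) showed that prescribing $d$ power sums of integers, the Hilbert–Kamke problem, can require exponentially many summands for $p$-adic reasons; see also Wooley (2022). This is the source of the logarithm. The versions of both facts needed here are proved directly.

Section 2 gives the representation of the likelihood and the theorems on its modes. Section 3 treats a small example and the whitefly data, and Section 4 concludes. The proofs are in the Appendix.

## 2. The profile likelihood and its modes

Fix an integer $k\le\min_iX_i$ and put $y_i=X_i-k$ for $i=1,\ldots,n$. Let $F$ be the empirical distribution of the $y_i$, with mean $m$ and variance $s^2$ (divisor $n$). We assume throughout that $m>0$. The integral of a function $\psi(t)$ against a measure $\xi$ is written $\xi(\psi)$.

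### 2.1. Representation by the Marchenko–Pastur law

The profile log-likelihood per observation, relative to the Poisson fit, is

$$L(a)=\max_{\mu>0}\ \frac1n\sum_{i=1}^n\log\frac{f(y_i;\mu,a)}{p(y_i;m)},\qquad a>0 .$$

Let $t_\pm=(\sqrt m\pm1)^2$ and $I=[t_-,t_+]$. The Marchenko–Pastur law, or free Poisson law, with parameter $m$ is

$$\nu=(1-m)_+\,\delta_0+\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t}\,1_I(t)\,dt .$$

Its mean and variance both equal $m$. Its Stieltjes transform $g_m(a)=\nu\{1/(t+a)\}$ is the unique positive solution $g$ of

$$ag+\frac{mg}{1+g}=1;\tag{2}$$

see Marchenko & Pastur (1967). We write $\sigma=F-\nu$, so that $\sigma(1)=\sigma(t)=0$.

**Proposition 1.** *For every $a>0$, the maximizing value of $\mu$ is $m/\{1+g_m(a)\}$, and*

$$L(a)=\int\log(t+a)\,d(F-\nu)(t).\tag{3}$$

**Remark 1.** The appearance of $\nu$ has a finite-sample counterpart. Conditionally on $S=\sum_i y_i$, the likelihood ratio of (1) to the Poisson model is $\prod_i(y_i+a)$ divided by its multinomial expectation,

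$$\sum_{l=0}^n\binom nl\frac{S(S-1)\cdots(S-l+1)}{n^l}\,a^{n-l}.$$

This is a multiple of a Laguerre polynomial evaluated at $-na$, and the Marchenko–Pastur law is the classical limit of rescaled Laguerre zeros.

### 2.2. Number of modes

A *stationary point* is a zero of $L'$ in $(0,\infty)$. Since $\lambda$ is an integer, we call an integer $a\ge1$ a *mode* if $L(a-1)<L(a)\ge L(a+1)$, the first inequality being omitted when $a=1$. The upper bounds below cover both notions. The lower bounds are attained with $\lambda$ restricted to the integers.

**Theorem 1.**

(i) *For every sample with mean $m$, the function $L$ has at most $\max(3,\,6\pi m^{1/4})$ stationary points and at most $\max(2,\,3\pi m^{1/4})$ modes.*

(ii) *Let $0<\varepsilon<1$, and let $m$ be rational and sufficiently large in terms of $\varepsilon$. Let $a_1,\ldots,a_r$ be any distinct positive numbers, listed in any order, with $2\le r\le(2-\varepsilon)m^{1/4}$. Then some sample with mean $m$ satisfies*

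$$L(a_1)>L(a_2)>\cdots>L(a_r).$$

*In particular, as $m\to\infty$ through the rationals, some sample with mean $m$ has at least $(1-o(1))m^{1/4}$ modes.*

Thus the likelihood can rank nearly $2m^{1/4}$ prescribed values of $\lambda$ in any order. Theorem 1 places no restriction on the sample size. The next result restricts the size and leaves the mean free.

**Theorem 2.**

(i) *For every sample of size $n$, the function $L$ has at most $262\log n+207$ stationary points and at most $131\log n+105$ modes.*

(ii) *For every sufficiently large $n$, some sample of size $n$ has at least $(\log n)/10$ modes.*

**Remark 2.** The upper bounds are deterministic, so they remain valid when $k\le\min_iX_i$ is chosen from the data. The samples constructed for Theorem 2(ii) have $s^2=m$. For them, the translated Poisson moment estimate $\overline X-s^2$ is exactly $k$.

### 2.3. Asymptotic behavior under the model

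When the model is correct, the extra modes eventually disappear, however large a value of $\lambda$ is considered.

**Theorem 3.** *Let $y_1,y_2,\ldots$ be independent with distribution $f(\cdot\,;\mu_0,a_0)$, where $\mu_0>0$ and $a_0$ is a positive integer. Almost surely, for all sufficiently large $n$, the function $L$ has exactly one stationary point in $[1/2,\infty)$, and $a_0$ is its only mode.*

## 3. Applications

### 3.1. Sample dispersion as a diagnostic

Differentiating (3) and expanding $1/(t+a)$ gives

$$\left|a^3L'(a)-(s^2-m)\right|\le\frac{F(t^3)+\nu(t^3)}{a}.\tag{4}$$

If $s^2<m$, then $L$ eventually decreases to its limit $0$, so a finite maximum likelihood estimate of $\lambda$ exists. The negative binomial theorem suggests the converse, but the converse is false.

Take nine observations equal to 1 and one equal to 6. Then $m=1.5$ and $s^2=2.25$, so $L$ eventually increases to $0$ and the Poisson limit is a local maximum. At $a=1$ the fitted $\mu$ is 1, and

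$$L(1)=\tfrac1{10}\log\tfrac72+\tfrac12-\tfrac32\log\tfrac32=0.017\ldots>0 .$$

This overdispersed sample is therefore fitted better by an underdispersed member of (1) than by any Poisson law. A local search started at a large $\lambda$ would miss that member.

### 3.2. Development time of the whitefly

Table 1 gives the data of Senga Kiessé & Mizère (2013, Table 1). We keep their choice $k=20$, so that $n=82$ and $m=761/82$.

TABLE 1. *Development time from egg to adult, in days.*

| Days | 25 | 26 | 27 | 28 | 29 | 30 | 31 | 32 | 33 | 34 | 35 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Insects | 10 | 7 | 7 | 10 | 18 | 4 | 3 | 8 | 6 | 4 | 5 |

Proposition 1 allows all values of $\lambda$ to be compared at once. Put $z=t-9$, $A=a+9$ and $\Delta_l=\sigma(z^l)$. The sample sums of $z,\ldots,z^5$ are 23, 725, 1313, 14465 and 47393. The central moments of $\nu$ of orders 2 to 5 are $m$, $m$, $2m^2+m$ and $5m^2+m$. Hence, to the digits shown,

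$$\Delta_2=-0.5177,\qquad\Delta_3=-1.0996,\qquad\Delta_4=-19.93,\qquad\Delta_5=-125.90 .$$

Also $F\{z^6/(10+z)\}<349$. For $a\ge1$, that is for $A\ge10$, we obtain

$$\begin{aligned}A^6L'(a)&=\Delta_2A^3-\Delta_3A^2+\Delta_4A-\Delta_5+\sigma\{z^6/(A+z)\}\\&\le-0.51A^3+1.1A^2-19.9A+475<0 .\end{aligned}$$

The likelihood is thus strictly decreasing in $\lambda\ge0$, and the estimates are $\widehat\lambda=0$ and $\widehat\mu=8.387$. The reported $\mu=9.054$ is the correct maximizer for $\lambda=30$, but every smaller $\lambda$ has a higher likelihood.

The differences are small. The log-likelihood gain $nL$ over the translated Poisson fit is 0.21 at $\lambda=0$ and 0.01 at $\lambda=30$, so these data say very little about $\lambda$.

## 4. Concluding remarks

Fitting a linear Poisson weight by maximum likelihood amounts to comparing the sample with a free Poisson law. Many modes arise only when the sample imitates that law closely. The spacing of the integers limits the imitation in terms of $m$, and their 2-adic structure limits it in terms of $n$.

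Both orders of growth are sharp, but the constants in the upper and lower bounds do not match, and the constant in Theorem 2(i) is too large to help with small samples. The results concern fixed $k$ and do not cover the zero-truncated and zero-modified versions of (1). In practice, all stationary points can be found by substituting $F\{1/(t+a)\}$ for $g$ in (2) and solving the resulting polynomial equation.

## Appendix A: Proofs

Put $t(\theta)=m+1+2\sqrt m\cos\theta$, and let $\rho$ be the semicircle law on $I$. Then

$$\rho(\psi)=\frac2\pi\int_0^\pi\psi\{t(\theta)\}\sin^2\theta\,d\theta,\qquad\nu(t\psi)=m\,\rho(\psi).\tag{5}$$

The law $\rho$ is symmetric about $m+1$, and its central moment of order $2l$ is $m^l$ times a Catalan number. So for $l\ge1$ the moment $\nu(t^l)$ is a monic polynomial of degree $l$ in $m$, with integer coefficients and no constant term.

We use three classical facts.

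- **Markov's theorem** (Szegő 1975, Theorem 6.12.2). Let two weights $w$ and $W$ on an interval be positive and continuous in its interior, with $W/w$ increasing. Then the $i$th smallest node of the $q$-point Gauss rule for $w$ is at most the corresponding node for $W$.
- **Bernstein's inequality in $L^1$** (Zygmund 1959, Chapter X). A trigonometric polynomial $T$ of degree at most $D$ satisfies $\int|T'|\le D\int|T|$ over a period.
- **Farkas' lemma.** On a finite-dimensional space of functions, suppose a linear functional is nonnegative at every function that is nonnegative on a finite set $G$. Then it is a nonnegative combination of evaluations at points of $G$.

**Proof of Proposition 1.** The derivative in $\mu$ of the mean log-likelihood is $\mu^{-1}\{m-\mu-\mu/(\mu+a)\}$. The expression in braces decreases strictly from $m$ to $-\infty$, so its zero $\mu_a$ is the unique maximizer. With $g=1/(\mu_a+a)$ we have $\mu_a=m/(1+g)$, and $g(\mu_a+a)=1$ becomes (2). Thus $g=g_m(a)$.

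Since the derivative in $\mu$ vanishes at $\mu_a$,

$$L'(a)=F\Big(\frac1{t+a}\Big)-\frac1{\mu_a+a}=\sigma\Big(\frac1{t+a}\Big).\tag{6}$$

The two sides of (3) therefore have the same derivative. Both tend to $0$ as $a\to\infty$, because $\mu_a\to m$ and $\sigma(1)=0$. □

Let $j$ be the least integer with $\sigma(t^j)\ne0$. Then $j\ge2$, and $j$ is finite because $\sigma\{\prod_i(t-y_i)^2\}<0$. Expanding (3) in powers of $1/a$ shows that the analytic function $L$ is not constant.

If $a$ is a mode, $L'$ therefore takes a negative value in $(a,a+1)$. When $a\ge2$ it also takes a positive value in $(a-1,a)$. Two modes are never adjacent, so

$$M\text{ modes give at least }2M-2\text{ stationary points.}\tag{7}$$

The proof of Theorem 1 needs two lemmas.

**Lemma 1.** *Let $a_1,\ldots,a_r$ be distinct stationary points and $Q(t)=\prod_i(t+a_i)$. Then $\sigma(P/Q)=0$ for every polynomial $P$ of degree less than $r+j$. If $P$ is monic of degree $r+j$, then $\sigma(P/Q)=\sigma(t^j)$.*

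**Proof.** Write $P/Q$ as a polynomial plus a combination of the fractions $1/(t+a_i)$. By (6), $\sigma$ annihilates these fractions. □

**Lemma 2.** *Let $0<H\le4\sqrt m$, and let $P$ be a polynomial of degree at most $d$ that is nonnegative on $H\mathbb Z\cap I$. Then its negative part satisfies $\rho(P_-)\le\gamma\,\rho(|P|)$, where*

$$\gamma=\frac{(d+2)^2\delta^2}{8},\qquad\delta=2\arcsin\Big(\frac{H}{4\sqrt m}\Big)^{1/2}.$$

**Proof.** The even trigonometric polynomial $T(\theta)=P\{t(\theta)\}\sin^2\theta$ has degree at most $d+2$ and vanishes at $0$ and $\pi$. Let $(\alpha,\beta)$ be a component of $\{T<0\}$ in $[0,\pi]$. Its image under $t(\cdot)$ contains no point of $H\mathbb Z$, so

$$H\ge2\sqrt m(\cos\alpha-\cos\beta)\ge4\sqrt m\,\sin^2\{(\beta-\alpha)/2\}.$$

Hence $\beta-\alpha\le\delta$. As $T(\alpha)=T(\beta)=0$, two integrations by parts give

$$\int_\alpha^\beta|T|=\frac12\int_\alpha^\beta(\theta-\alpha)(\beta-\theta)T''(\theta)\,d\theta\le\frac{\delta^2}8\int_\alpha^\beta|T''| .$$

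Sum over the components and apply Bernstein's inequality twice. □

**Proof of Theorem 1(i).** Let $q=\max(3,\lceil3\pi m^{1/4}\rceil-1)$. Suppose that there are $r=2q-2$ distinct stationary points, and form $Q$ as in Lemma 1. It is positive and increasing on $I$.

Let $x_1<\cdots<x_q$ be the Gauss nodes for $d\rho/Q$. The Gauss nodes for $\rho$ are $m+1-2\sqrt m\cos\{i\pi/(q+1)\}$. By Markov's theorem,

$$t_-<x_1<x_3\le t_-+2\sqrt m\Big(1-\cos\frac{3\pi}{q+1}\Big)<t_-+\frac{9\pi^2\sqrt m}{(q+1)^2}\le t_-+1 .$$

So two of $x_1,x_2,x_3$, say $x<x'$, have the same integer part $b$. The polynomial

$$P(t)=(t-b)(t-b-1)\prod_{x_i\ne x,x'}(t-x_i)^2$$

has degree $2q-2$ and is nonnegative on the integers. It is nonpositive at every Gauss node and negative at $x'$. The Gauss rule is exact in this degree and has positive weights, so $\rho(P/Q)<0$.

Since $tP$ has degree $r+1<r+j$, Lemma 1 and (5) give

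$$0\le F(tP/Q)=\nu(tP/Q)=m\rho(P/Q)<0,$$

which is impossible. There are thus at most $2q-3$ stationary points and, by (7), at most $q-1$ modes. These bounds imply the stated ones. □

**Proof of Theorem 1(ii).** Let $b_1<\cdots<b_r$ be the $a_i$ in increasing order, and let $G=\mathbb Z\cap I$. For large $m$ we have $|G|>r$. Let $U$ be the open box $\prod_{i<r}(b_i,b_{i+1})$. For $u\in U$ put $Q_u(t)=\prod_{i<r}(t+u_i)$ and

$$V_u=\operatorname{span}\Big\{1,t,\frac1{t+u_1},\ldots,\frac1{t+u_{r-1}}\Big\}=\{P/Q_u:\deg P\le r\}.$$

*Step 1: positivity on $V_u$.* The ratio of the maximum to the minimum of $tQ_u$ on $I$ is at most $\kappa=(t_+/t_-)^r=1+o(1)$. Lemma 2 with $H=1$ and $d=r$ has $\gamma\le(2-\varepsilon)^2/8+o(1)$. Thus $(1+\kappa)\gamma<1$ for large $m$, whatever the $a_i$. If $P/Q_u\in V_u$ is nonzero and is nonnegative on $G$, then

$$\nu\Big(\frac P{Q_u}\Big)=m\rho\Big(\frac P{tQ_u}\Big)\ge\frac{m\{1-(1+\kappa)\gamma\}\rho(|P|)}{\max_I tQ_u}>0 .\tag{8}$$

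*Step 2: passage to logarithms.* Let

$$\psi_i(t)=\int_{b_i}^{b_{i+1}}\frac{du}{t+u},\qquad V=\operatorname{span}\{1,t,\psi_1,\ldots,\psi_{r-1}\}.$$

For distinct $x_1,\ldots,x_r\in G$, let $\varphi_x(t)$ be the determinant of these $r+1$ functions evaluated at $x_1,\ldots,x_r,t$. Define $\varphi_{x,u}(t)$ in the same way from the displayed basis of $V_u$. By multilinearity and the description of $V_u$,

$$\varphi_x(t)=\int_U\varphi_{x,u}(t)\,du,\qquad\varphi_{x,u}(t)=c(x,u)\,\frac{\prod_l(t-x_l)}{Q_u(t)} .$$

A nonzero member of $V_u$ has at most $r$ zeros, so $c(x,u)\ne0$. By continuity its sign does not depend on $u$. Hence $\varphi_x(t)$ and all the $\varphi_{x,u}(t)$ have the same sign at each $t\ge0$. In particular, evaluations at any $r+1$ distinct points of $G$ are linearly independent on $V$.

The cone $K=\{\varphi\in V:\varphi\ge0\text{ on }G\}$ is therefore pointed and polyhedral. A generator of an extreme ray vanishes at $r$ points of $G$, so it is a multiple of some $\varphi_x$. The same multiple of each $\varphi_{x,u}$ is nonnegative on $G$. Integrating (8) over $U$ shows that $\nu$ is positive on every extreme ray, and hence on $K\setminus\{0\}$.

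*Step 3: the sample.* By compactness, every functional on $V$ close enough to $\nu$ is nonnegative on $K$. By Farkas' lemma, for all sufficiently small $e_1,\ldots,e_{r-1}$ there is a probability measure $F$ on $G$ with mean $m$ and $F(\psi_i)-\nu(\psi_i)=e_i$.

With $L$ defined by (3), this says that $L(b_{i+1})-L(b_i)=e_i$. Any strict ordering can thus be obtained. The probability measures on $G$ with mean $m$ form a rational polytope, so $F$ can be given rational weights without changing that ordering. It is then the empirical distribution of a sample.

Finally, take the points $1,\ldots,r$ and rank the odd ones above the even ones. This gives at least $\lfloor r/2\rfloor$ modes. □

The next lemma is the arithmetic part of Theorem 2. Its device of counting 2-adic units by means of power sums comes from work on the Hilbert–Kamke problem (Arkhipov 1984).

**Lemma 3.** *For every sample of size $n$, we have $j\le72\log_2n+81$.*

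**Proof.** Let $v,v'$ be the roots of $v^2-(m+1-t)v+m=0$. The symmetric expression

$$S_l(t)=(tv^2)^l+(tv'^2)^l$$

is a polynomial in $t$ of degree $3l$ with rational coefficients. At $t=t(\theta)$ the roots are $-\sqrt m\,e^{\pm i\theta}$. By (5),

$$\nu(S_l)=\frac{4m^{l+1}}\pi\int_0^\pi t(\theta)^{l-1}\sin^2\theta\,\cos(2l\theta)\,d\theta=0\qquad(l\ge2),$$

because $t(\theta)^{l-1}\sin^2\theta$ has degree $l+1<2l$. Consequently $\sum_iS_l(y_i)=0$ whenever $l\ge2$ and $3l<j$.

These are identities between rational numbers. We may therefore take the roots $v_i,v_i'$ belonging to $t=y_i$ in an algebraic closure of the 2-adic field $\mathbb Q_2$, with valuation normalized by $\operatorname{ord}2=1$. Let $w$ run through the $2n$ numbers $y_iv_i^2$ and $y_iv_i'^2$. They are not all zero, since $m>0$, and

$$\sum_ww^l=0\qquad(l\ge2,\ 3l<j).\tag{9}$$

Choose $w_0$ of least valuation among them and put $u=(w/w_0)^3$. Each ratio $w/w_0$ is integral and lies in a field obtained from $\mathbb Q_2$ by adjoining two square roots. Such a field has ramification index at most 4. Its residue field is $\mathbb F_2$ or $\mathbb F_4$, because the residue Galois group is a cyclic quotient of a group of exponent at most 2. Hence $\operatorname{ord}(u-1)\ge1/4$ if $u$ is a unit, and $\operatorname{ord}u\ge1/4$ otherwise. Let $N$ be the number of units, counted with multiplicity, so that $1\le N\le2n$.

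Put $h=\lfloor(j+8)/18\rfloor$. We may assume $h\ge1$, since otherwise $j\le9$. Consider

$$W(u)=\sum_{l=h}^{2h-1}\binom{2h-1}l u^l(1-u)^{2h-1-l}.$$

In $\mathbb Z[u]$, the polynomial $W$ is divisible by $u^h$, and $1-W$ is divisible by $(1-u)^h$. As $9(2h-1)<j$, equation (9) gives $\sum W(u)=0$. Therefore

$$N=\sum_{\text{units}}\{1-W(u)\}-\sum_{\text{nonunits}}W(u)$$

has valuation at least $h/4$. It follows that $2^{h/4}\le2n$, and so $j\le18h+9\le72\log_2n+81$. □

**Proof of Theorem 2(i).** Let $r$ be the number of stationary points and let $Q$ be as in Lemma 1. If $m<256$, Theorem 1(i) gives $r<76$, which is enough. Assume that $m\ge256$.

For $l<j$, the number $n\nu(t^l)=\sum_iy_i^l$ is an integer. The moments of $\nu$ are monic integer polynomials in $m$, so induction gives $nm^l\in\mathbb Z$ for $l<j$. Then $n^2m^j=(nm)(nm^{j-1})$ is an integer, and so is $n^2\sigma(t^j)$. Thus

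$$|\sigma(t^j)|\ge n^{-2}.$$

Choose $e\in\{0,1\}$ with $r+j-1-e$ even, and put $P(t)=t^e(t-m-1)^{r+j-1-e}$. This polynomial is nonnegative on $[0,\infty)$. By Lemma 1,

$$F(P/Q)=\nu(P/Q),\qquad\sigma(t^j)=F(tP/Q)-\nu(tP/Q).$$

The last two integrals are nonnegative. Since $y_i\le nm$ and $t_+\le2m$, each is at most $2nm\,\nu(P/Q)$. On $I$ we have

$$P\le(2\sqrt m)^{r+j}\le m^{5(r+j)/8},\qquad Q\ge(m/2)^r\ge m^{7r/8}.$$

Combining these bounds gives $n^{-2}\le2n\,m^{1+5j/8-r/4}$. As $m\ge2^8$, this implies $2r-5j-8\le\log_2(2n^3)$. By Lemma 3,

$$r\le181.5\log_2n+207\le262\log n+207 .$$

The bound on modes follows from (7). □

**Proof of Theorem 2(ii).** Choose $d=3r+1$ with $5^d\le n<5^{d+3}$. Throughout the proof, $n$ and hence $d$ are sufficiently large. Set

$$m=(d!)^2,\qquad R=2\sqrt m,\qquad z=(t-m-1)/R,$$

so that $I$ corresponds to $|z|\le1$. All functionals act on polynomials of degree at most $d$, and $\|P\|=\max_I|P|$.

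Call a functional *$H$-integral* if it takes integer values on $\binom{t/H}l$ for $0\le l\le d$. The Lagrange polynomials of $d+1$ consecutive points of $H\mathbb Z$ are integer combinations of these binomials. So an $H$-integral functional is an integer combination of evaluations at any $d+1$ consecutive points of $H\mathbb Z$.

For $x\in\mathbb Z$, the number $4^l\binom{x/2}l$ is an integer, being a coefficient of a power of the invertible integer series $(1+4\zeta)^{1/2}$. Consequently,

$$\text{if }\ell\text{ is }H\text{-integral, then }4^d\ell\text{ is }2H\text{-integral.}\tag{10}$$

*Step 1: the target moments.* Let

$$B(x)=x^{2r+1}\prod_{i=1}^r\{2x-(2i+1)R^{-2}\}=\sum_{l=0}^d\beta_lx^l .$$

Define a functional $\Gamma$ by $\Gamma(z^l)=(-1)^{l-1}l\beta_l$, and put $\Lambda_0=n\nu+\Gamma$. The functional $\Gamma$ annihilates polynomials of degree at most $2r$.

For $2r<l\le d$, the number $R^l\beta_l$ is an integer multiple of $R^{3l-2d}$, and $3l-2d\ge1$. So $d!$ divides every $\Gamma\{(t-m-1)^l\}$, and $\Gamma$ is 1-integral. Also $d!$ divides $\nu(t^l)$ for $l\ge1$, so $\nu$ is 1-integral. Hence $\Lambda_0$ is 1-integral.

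Bernstein's growth lemma bounds $|P|$ at a complex point $z$ by $\|P\|\max_\pm|z\pm\sqrt{z^2-1}|^d$. By Cauchy's inequality on $|z|=1$, the coefficients of $P$ in the variable $z$ are at most $(1+\sqrt2)^d\|P\|$ in absolute value. Since $\sum_l|\beta_l|\le3^r$,

$$|\Gamma(P)|\le d\,3^r(1+\sqrt2)^d\|P\|\le d\,4^d\|P\| .$$

*Step 2: passage to a coarse grid.* Choose $H=2^J$ with

$$\frac R{8(d+2)^2}<H\le\frac R{4(d+2)^2}.$$

Then $1\le J\le d^2$, and $G=H\mathbb Z\cap I$ has more than $d+1$ points and at most $16(d+2)^2+1$.

Suppose that $e<J$ and that $\Lambda_e$ is $2^e$-integral. Write it as an integer combination of evaluations at $d+1$ consecutive points of $2^e\mathbb Z\cap I$. Divide each coefficient by $4^d$, and let $D_e$ be the measure whose weights are the nonnegative remainders. Its total mass is at most $(d+1)4^d$. By (10), $\Lambda_{e+1}=\Lambda_e-D_e$ is $2^{e+1}$-integral. After $J$ steps we reach an $H$-integral functional $\Lambda_J$.

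*Step 3: positive integer weights.* Let $P\ge0$ on $G$. Lemma 2 applies with $\gamma\le\pi^2/64<1/6$. Since $m/t\to1$ uniformly on $I$, we get

$$\nu(P)=m\rho(P/t)\ge\tfrac12\rho(|P|).$$

The orthonormal polynomials of $\rho$ are the Chebyshev polynomials $U_l(z)$, which are bounded by $l+1$ on $I$. Expanding $P$ in them gives $\|P\|\le(d+1)^3\rho(|P|)$. Therefore

$$\Lambda_J(P)-2^d\sum_{x\in G}P(x)\ge\Big\{\frac{5^d}{2(d+1)^3}-d\,4^d-J(d+1)4^d-2^d|G|\Big\}\|P\|\ge0 .$$

By Farkas' lemma, $\Lambda_J$ is represented by real weights on $G$, each at least $2^d$. Being $H$-integral, it is also represented by integer weights on $G$ of arbitrary sign.

The difference of the two representations annihilates polynomials of degree at most $d$. It is therefore a real combination of translates, supported in $G$, of the $(d+1)$th finite difference with step $H$. Round each coefficient in that combination to a nearest integer. This moves each real weight by at most $\frac12\cdot2^{d+1}=2^d$, and yields a representation of $\Lambda_J$ by nonnegative integer weights.

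Adding $D_0,\ldots,D_{J-1}$, we obtain a sample in $\mathbb Z\cap I$ whose counting measure represents $\Lambda_0$. It has size $n$, mean $m$ and variance $m$. Moreover $n\sigma=\Gamma$ on polynomials of degree at most $d$.

*Step 4: the modes.* Put $x=R/(a+m+1)$. By (3), $L(a)=\sigma\{\log(1+xz)\}$. Since $|\sigma(z^l)|\le2$ for all $l$, expansion of the logarithm gives

$$|nL(a)-B(x)|\le n\,x^{d+1}\qquad(0<x\le1/2).$$

For $i=1,\ldots,r+1$, take the positive integer $a_i=R^3/i-m-1$, which corresponds to $x=i/R^2$. At this point $B(x)$ has sign $(-1)^{r+1-i}$, and $|B(x)|\ge x^{2r+1}R^{-2r}$. The ratio of the error to $|B(x)|$ is at most $n(r+1)^{r+1}R^{-2}$, which is less than 1 because $n<5^{d+3}$ and $R=2\,d!$.

So $L$ alternates in sign along $a_1>\cdots>a_{r+1}$. Between two successive points of this list at which $L$ is negative, the least integer maximizer of $L$ is a mode. The number of modes is thus at least

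$$\frac{r-2}2\ge\frac{\log n}{6\log5}-2,$$

which exceeds $(\log n)/10$ for large $n$. □

**Proof of Theorem 3.** Let $Y$ have distribution $f(\cdot\,;\mu_0,a_0)$ and let $Z$ be Poisson with mean $\mu_0$. Put

$$g^*(a)=\mathrm E\,\frac1{Z+a},\qquad g_0=\frac1{\mu_0+a_0},\qquad m_0=\mathrm E(Y)=\mu_0(1+g_0).$$

Then $g_0=g_{m_0}(a_0)$. The identity $\mathrm E\{Z\psi(Z)\}=\mu_0\mathrm E\{\psi(Z+1)\}$ and the strict concavity of $u/(1+u)$ give

$$1=ag^*(a)+\mu_0g^*(a+1)<ag^*(a)+\frac{\mu_0g^*(a)}{1+g^*(a)} .$$

The left side of (2) increases with $g$, so $g^*(a)>g_{\mu_0}(a)$.

Write $g=g_{m_0}(a)$. From (1), and by subtracting the equations $1/g=a+m_0/(1+g)$ at $a$ and at $a_0$, we obtain

$$\mathrm E\,\frac1{Y+a}=g_0\{1+(a_0-a)g^*(a)\},\qquad g=g_0\Big\{1+\frac{a_0-a}{a+\mu_0/(1+g)}\Big\}.$$

The population version of (6) is therefore

$$D(a)=g_0\,(a_0-a)\Big\{g^*(a)-\frac1{a+\mu_0/(1+g)}\Big\}.$$

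Since $m_0>\mu_0$, equation (2) gives $g<g_{\mu_0}(a)$. Hence

$$\frac1{a+\mu_0/(1+g)}<\frac1{a+\mu_0/\{1+g_{\mu_0}(a)\}}=g_{\mu_0}(a)<g^*(a).$$

So $D$ is positive on $(0,a_0)$ and negative on $(a_0,\infty)$, and $D'(a_0)<0$.

Almost surely, $F$ converges to the law of $Y$ in total variation, and its first three moments converge. Thus $L'\to D$ and $L''\to D'$ uniformly on compact subsets of $(0,\infty)$. The Poisson–Bernoulli representation gives $s^2-m\to-(\mu_0g_0)^2<0$. By (4), there is a constant $A>a_0$ such that, for all large $n$, $L'<0$ on $[A,\infty)$.

It follows that $L'$ eventually has exactly one zero in $[1/2,\infty)$, at which it changes from positive to negative. There is then at most one mode. The increments of $L$ converge to the corresponding integrals of $D$, so $a_0$ is eventually a mode. □

## References

AMÉNDOLA, C., DRTON, M. & STURMFELS, B. (2015). Maximum likelihood estimates for Gaussian mixtures are transcendental. arXiv:1508.06958.

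ARKHIPOV, G.I. (1984). The Hilbert–Kamke problem. *Izv. Akad. Nauk SSSR Ser. Mat.* **48**, 3–52.

DEL CASTILLO, J. & PÉREZ-CASANY, M. (1998). Weighted Poisson distributions for overdispersion and underdispersion situations. *Ann. Inst. Statist. Math.* **50**, 567–585.

KOKONENDJI, C.C., MIZÈRE, D. & BALAKRISHNAN, N. (2008). Connections of the Poisson weight function to overdispersion and underdispersion. *J. Statist. Plann. Inference* **138**, 1287–1296.

LEVIN, B. & REEDS, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Ann. Statist.* **5**, 79–87.

MARCHENKO, V.A. & PASTUR, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.

MIZÈRE, D. (2007). Modélisation statistique des données Aleurodicus sur agrume par des lois de Poisson pondérées. *Afr. Stat.* **2**, 59–72.

SENGA KIESSÉ, T. & MIZÈRE, D. (2013). Weighted Poisson and semiparametric kernel models applied to parasite growth. *Aust. N. Z. J. Stat.* **55**, 1–13.

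SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th edn. Providence: American Mathematical Society.

WILSON, M.W. (1970). Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.* **7**, 134–141.

WOOLEY, T.D. (2022). Subconvexity and the Hilbert–Kamke problem. arXiv:2201.02699.

ZYGMUND, A. (1959). *Trigonometric Series*, Vol. II, 2nd edn. Cambridge: Cambridge University Press.
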